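# HOW MANY ORDER STATISTICS ARE NEEDED TO ESTIMATE A DENSITY THAT MAY VANISH?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $f$ be a density on $[0,1]$ with $\|f^{(m)}\|_p\le M$, where $1<p\le\infty$ and $M$ is a sufficiently large constant, and put $s=m-1/p$. When $f$ is bounded away from zero, Wahba's polynomial algorithm attains the optimal pointwise mean square rate $n^{-2s/(2s+1)}$ from about $n^{1/(2s+1)}$ of the $n$ order statistics. We determine what is possible without that assumption. We find, up to constants independent of $n,N,r$, the minimax error of estimates based on $N$ order statistics whose ranks are selected in $r$ stages.

With preassigned ranks, the optimal rate requires order $n^{(s+1)/(2s+1)}$ order statistics, which exceeds $\sqrt n$ for every $m$. For $p<\infty$, Wahba's number suffices if and only if
$$r\ \ge\ 1+\frac{\log (p(m+1))}{\log(1+1/m)} .$$
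For $p=\infty$, and for integrated square error with any $p\ge2$, the corresponding number of stages is $\log\log n/\log(1+1/m)+O(1)$.

## 1. INTRODUCTION AND SUMMARY

Let $t_1<\dots<t_n$ be the ordered values of $n$ independent observations with density $f$ and c.d.f. $F$. Fix an integer $m\ge1$ and $1<p\le\infty$. Let $\mathcal F$ be the class of densities on $[0,1]$ with $f^{(m-1)}$ absolutely continuous there and $\|f^{(m)}\|_p\le M$. With $s=m-1/p$, the best pointwise mean square rate over $\mathcal F$ is $n^{-2s/(2s+1)}$.

Wahba [10] reached this rate, for $p=2$ and $p=\infty$, by differentiating a polynomial that interpolates the sample c.d.f. at evenly spaced ranks. Her entire estimate is a function of about $n^{1/(2s+1)}$ order statistics. Her theorems assume $f\ge\lambda>0$, and their constants diverge as $\lambda\to0$. We ask whether other ranks, or another formula, can remove this assumption, and at what price.

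An **$(N,r)$-algorithm** works in $r$ stages. At each stage it names a set of ranks $i$ and is told the corresponding $t_i$. The ranks may depend on the answers from earlier stages and on independent randomization. At most $N$ ranks are named in all. The algorithm then returns a function $\hat f$ on $[0,1]$ by any measurable rule. As in [10], one set of order statistics must serve for every $x$. The case $r=1$ is that of preassigned ranks. Define
$$R(n,N,r)=\inf\ \sup_{f\in\mathcal F}\ \sup_x E|\hat f(x)-f(x)|^2,$$
$$\bar R(n,N,r)=\inf\ \sup_{f\in\mathcal F} E\int_0^1|\hat f-f|^2,$$
where the infima are over all $(N,r)$-algorithms. Put
$$\theta=\frac m{m+1},\qquad \sigma=\frac s{s+1},\qquad a_j=\sum_{i=0}^{j-1}\theta^i=(m+1)(1-\theta^j),$$
$$\alpha_r=\min\Big\{1,\ \frac{1+\sigma a_{r-1}}{s+1}\Big\}. \tag{1.1}$$
The positive constants $c,C$, and those implied by $\asymp$, depend only on $m,p,M$. In particular they do not depend on $r$.

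**Theorem 1.** There is an $M_0(m,p)$ such that, for $M\ge M_0$ and all $n,N,r\ge1$,
$$R(n,N,r)\asymp n^{-2s/(2s+1)}+N^{-2s\alpha_r}. \tag{1.2}$$

**Theorem 2.** If $M\ge M_0$ and $p\ge2$, then for all $n,N,r\ge1$,
$$\bar R(n,N,r)\asymp n^{-2m/(2m+1)}+N^{-2m(1-\theta^r)}. \tag{1.3}$$

The upper bounds hold for every $M$. The lower bounds need some condition on $M$: when $m=1$ and $M<1$, for example, the whole class is bounded away from zero.

By Theorem 1, the number of order statistics needed for the pointwise rate of the full sample is of exact order $n^{1/((2s+1)\alpha_r)}$. This has three consequences.

(i) *One stage.* Here $\alpha_1=1/(s+1)$, so the number is $n^{(s+1)/(2s+1)}$. Take $m=p=2$. Wahba obtains the rate $n^{-3/4}$ from $n^{1/4}$ order statistics. Over $\mathcal F$, the best rate from that many preassigned ranks is $n^{-3/10}$, and the rate $n^{-3/4}$ needs $n^{5/8}$ of them.

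(ii) *Finite $p$.* Order $n^{1/(2s+1)}$ suffices exactly when $\alpha_r=1$, that is, when $(m+1)\theta^{r-1}\le1/p$. For $p=2$, the case of her Theorem 1, the least number of stages is $3,6,9$ for $m=1,2,3$.

(iii) *Bounded $m$th derivative.* For $p=\infty$, the case of her Theorem 2, we have $\alpha_r=1-\theta^r$. Order $n^{1/(2m+1)}$ suffices with $r_n$ stages exactly when $\theta^{r_n}\log n$ is bounded, that is, when
$$r_n\ge \frac{\log\log n}{\log(1+1/m)}-O(1).$$
By Theorem 2, the same holds for integrated error with any $p\ge2$.

The lower bounds use a random density made of nested valleys. The ranks that fall in a valley are unknown until the valley around it has been examined, so an algorithm typically descends only one level per stage.

The upper bounds use Lagrange interpolation after a selection of ranks that does not depend on $p$, $M$ or the loss. The main step is Theorem 3 below, which shows that each interval between the selected order statistics is either short or nearly empty.

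The closest earlier work is [10] and its sequel [11]. The latter treats general $p$ and, following Farrell [3], shows that the exponent of $n$ is optimal. Other estimates with order statistics as knots appear in Van Ryzin [9] and Wahba [12]. Zhao and Lai [13] show that the related nearest neighbor estimate can be suboptimal in the tails and near an unknown boundary. These results concern particular estimates or the unrestricted sample. We know of no earlier lower bound for all estimates based on $N$ order statistics that detects the effect of zeros of $f$, even for $r=1$. With the whole sample, regions of low density can actually be easier (Patschkowski and Rohde [6]). A different restriction, on the number of bits per observation, is studied in [1]. Exponents that converge geometrically in the number of stages, and the resulting $\log\log n$, are familiar from batched bandit problems [7].

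## 2. THE ALGORITHM AND THE UPPER BOUNDS

Theorems 1 and 2 are proved together. **For Theorem 2, read $s=m$ throughout**, so that $\sigma=\theta$ and $\alpha_r=1-\theta^r$. In both cases $m-1<s\le m$.

For an interval $I\subset[0,1]$, write $|I|$ for its length and $F(I)=\int_If$. Let
$$H(y)=1+\sup_{I\ni y}|I|^{m-1-s}\int_I|f^{(m)}|. \tag{2.1}$$
For Theorem 1, Hölder's inequality gives $H\le1+M$. For Theorem 2, the Hardy–Littlewood maximal inequality gives $\int_0^1H^2\le C$.

We need four lemmas of a classical kind, whose proofs are in the appendix.

**Lemma 1.** If $g^{(j-1)}$ is absolutely continuous and $g$ has $j\ge1$ distinct zeros in an interval $D$, then $\sup_D|g|\le|D|^{j-1}\int_D|g^{(j)}|$.

**Lemma 2.** For $f\in\mathcal F$ and intervals $J\subset I$,
$$F(I)\le |I|\sup_I f\le C\Big(\frac{|I|}{|J|}\Big)^mF(J)+C|I|^m\int_I|f^{(m)}|.$$
In particular, all members of $\mathcal F$ are bounded by a constant $\Lambda$.

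**Lemma 3.** For $f\in\mathcal F$, the total variation of $f^{1/m}$ on $[0,1]$ is at most $C$.

Set $t_0=0$, $t_{n+1}=1$ and $k_0=\lceil24\log(n+1)\rceil$. Let $G_n$ be the sample c.d.f. Let $\mathcal E$ be the event that
$$\frac{j-i}{2(n+1)}\le F(t_j)-F(t_i)\le\frac{2(j-i)}{n+1}\qquad\text{whenever } j-i\ge k_0 .$$

**Lemma 4.** We have $P(\mathcal E^c)\le2/(n+1)$. For a fixed interval $D=[y,z]$, the variable
$$\Delta(D)=\sup_{u\in D}|(G_n-F)(u)-(G_n-F)(y)|$$
satisfies $E\Delta(D)^2\le4F(D)/n$.

We may assume $n+1\ge k_0$, since for bounded $n$ the estimate $\hat f=0$ gives the upper bounds.

**Selection of the ranks.** The order statistics known at a given time, together with $t_0$ and $t_{n+1}$, divide $[0,1]$ into closed *cells*. For a cell $I=[t_i,t_j]$, put $k(I)=j-i$ and $\mu(I)=k(I)/(n+1)$. Each cell carries a priority $\rho(I)\ge1$. We start with the single cell $[0,1]$, of priority 1.

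At stage $j=1,\dots,r$, let $N_j=2^{j-r-1}N$, and let $W_j=\sum\rho(I)|I|$, summed over the current cells. Split each current cell $I$ into
$$q(I)=\min\Big\{\Big\lceil \frac{N_j\,\rho(I)\,|I|}{W_j}\Big\rceil,\ \Big\lfloor \frac{k(I)}{k_0}\Big\rfloor\Big\} \tag{2.2}$$
children, choosing the ranks so that each child has rank difference $\lfloor k(I)/q(I)\rfloor$ or $\lceil k(I)/q(I)\rceil$.

When the answers arrive, call $I$ *irregular* if some child is longer than $16|I|/q(I)$, and *regular* otherwise. Give every child $J$ of $I$ the priority
$$\rho(J)=\begin{cases}\max\{1,\ \mu(I)^{1/(m+1)}/|I|\}, & I\text{ irregular},\\ 1,& I\text{ regular}.\end{cases} \tag{2.3}$$

Stage $j$ names $\sum(q(I)-1)\le N_j$ ranks, so at most $N$ are named in all. Every cell has $k(I)\ge k_0$. Hence, on $\mathcal E$, for every cell $I$ and each child $J$ of $I$,
$$\tfrac12\mu(I)\le F(I)\le2\mu(I),\qquad \mu(J)\le 2\mu(I)/q(I). \tag{2.4}$$

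Put
$$h=\max\{n^{-1/(2s+1)},\,N^{-\alpha_r}\}.$$
The following result is proved in Section 3.

**Theorem 3.** There is a constant $C_1$ such that, for $f\in\mathcal F$ and on $\mathcal E$, every final cell $J$ and every $y\in J$ satisfy
$$|J|\le C_1h\qquad\text{or}\qquad \mu(J)\le C_1H(y)h^{s+1}. \tag{2.5}$$

**The estimate.** Let $b=3C_1h$. If $(m+1)b>1/2$, then $h\ge c$ and $\hat f=0$ suffices. Otherwise, for $\nu=0,\dots,m$, put $y_\nu=x+\nu b$ when $x\le1/2$, and $y_\nu=x-\nu b$ when $x>1/2$.

Let $J_\nu$ be the leftmost final cell containing $y_\nu$, and let $t_{i_\nu}$ be its left endpoint. Define nodes
$$x_\nu=\begin{cases}t_{i_\nu},&|J_\nu|\le C_1h,\\ y_\nu,&\text{otherwise.}\end{cases}$$
They are at least $2b/3$ apart and lie in the nonrandom interval
$$D=[x-(m+1)b,\ x+(m+1)b]\cap[0,1].$$
Their Lagrange polynomials $\ell_0,\dots,\ell_m$ therefore satisfy $|\ell_\nu'(x)|\le C/h$. Let $\hat f(x)$ be the point of $[0,\Lambda]$ nearest to
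$$\sum_{\nu=0}^m\ell_\nu'(x)\,\frac{i_\nu}{n}. \tag{2.6}$$

The error of (2.6) has three parts. First, $f-\sum\ell_\nu'F(x_\nu)$ has $m$ zeros in $D$ by Rolle's theorem, and its $m$th derivative is $f^{(m)}$. Lemma 1 gives
$$\Big|f(x)-\sum\ell_\nu'(x)F(x_\nu)\Big|\le CH(x)h^s .$$
Second, since $\sum\ell_\nu'=0$,
$$\Big|\sum\ell_\nu'(x)\big(G_n(x_\nu)-F(x_\nu)\big)\Big|\le C\Delta(D)/h .$$
Third, $G_n(x_\nu)=i_\nu/n$ when $|J_\nu|\le C_1h$. In the other case, Theorem 3 gives, on $\mathcal E$,
$$|G_n(x_\nu)-i_\nu/n|\le2\mu(J_\nu)\le 2C_1H(y_\nu)h^{s+1}.$$

Off $\mathcal E$ the error of $\hat f(x)$ is at most $\Lambda$. Using Lemma 4, $F(D)\le Ch$ and $1/(nh)\le h^{2s}$, we obtain
$$E|\hat f(x)-f(x)|^2\le Ch^{2s}\sum_{\nu=0}^mH(y_\nu)^2+\frac C{nh}+\frac Cn\le Ch^{2s}\sum_{\nu=0}^mH(y_\nu)^2. \tag{2.7}$$
Since $H\le1+M$ in the setting of Theorem 1, this proves the upper bound in (1.2). Integrating (2.7) over $x$, with $s=m$, proves the upper bound in (1.3).

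## 3. THE PARTITION THEOREM

We now prove Theorem 3, working on $\mathcal E$.

**Step 1: the total weights $W_j$ are bounded.** Let $I$ be irregular and put $d=\mu(I)/|I|$. By (2.4), the mean of $f$ over $I$ is at least $d/2$, while its mean over a long child is at most $d/4$. So the variation of $f^{1/m}$ on $I$ is at least $cd^{1/m}$. Also
$$\mu(I)^{1/(m+1)}=(d^{1/m})^\theta|I|^{1-\theta}\le d^{1/m}+|I|.$$
The cells split at one stage do not overlap. Thus Lemma 3 and (2.3) give
$$W_{j+1}\le1+\sum_{I\text{ irregular at stage }j}\mu(I)^{1/(m+1)}\le C,$$
and $W_1=1$.

Fix a final cell $J$ and $y\in J$, and write $H=H(y)$. Let $[0,1]=I_0\supset\dots\supset I_r=J$ be the chain of ancestors of $J$. Write
$$L_j=|I_j|,\qquad \mu_j=\mu(I_j),\qquad \rho_j=\rho(I_j),\qquad q_j=q(I_{j-1}).$$
If some $q_j$ equals the second term in (2.2), then $k(J)\le2k_0$. In that case
$$\mu(J)\le Cn^{-(s+1)/(2s+1)}\le Ch^{s+1},$$
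and (2.5) holds. We may therefore assume, by Step 1, that
$$q_j\ge cN_j\rho_{j-1}L_{j-1},\qquad j=1,\dots,r. \tag{3.1}$$
Define
$$\Phi_j=\min\{L_j,\ (\mu_j/H)^{1/(s+1)}\}.$$
It suffices to show that $\Phi_r\le CN^{-\alpha_r}$.

**Step 2: the effect of one split.** By Lemma 2, (2.1) and (2.4), there is a constant $C_2\ge1$ with
$$\mu_{j-1}\le C_2(L_{j-1}/L_j)^m\mu_j+C_2HL_{j-1}^{s+1}.$$
If $\mu_{j-1}\le2C_2HL_{j-1}^{s+1}$, then
$$\Phi_j^{s+1}\le\frac{\mu_j}H\le\frac{2\mu_{j-1}}{Hq_j}\le\frac{4C_2\Phi_{j-1}^{s+1}}{q_j}.$$
Otherwise $\Phi_{j-1}=L_{j-1}$, and since $s+1\ge m$,
$$(L_j/L_{j-1})^{s+1}\le(L_j/L_{j-1})^m\le2C_2\mu_j/\mu_{j-1}\le4C_2/q_j .$$
In both cases $\Phi_j^{s+1}\le4C_2\Phi_{j-1}^{s+1}/q_j$. With (3.1) and $L_{j-1}\ge\Phi_{j-1}$, this gives
$$\Phi_j^{s+1}\le\frac{C\,\Phi_{j-1}^{s}}{N_j\,\rho_{j-1}}. \tag{3.2}$$

**Step 3: chains with a regular split.** Suppose $I_{j-1}$ is regular for some $j\le r$. Then $\Phi_j\le L_j\le16L_{j-1}/q_j\le C/N_j$. Put $u_i=N_i\Phi_i$, so that $u_j\le C$. Since $N_i=2N_{i-1}$, (3.2) gives $u_i\le Cu_{i-1}^\sigma$ for $i>j$. As $\sigma<1$, these $u_i$ are bounded independently of $r$. Thus $\Phi_r\le C/N\le CN^{-\alpha_r}$.

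**Step 4: chains with only irregular splits.** Now $\rho_j\ge\mu_{j-1}^{1-\theta}/L_{j-1}$ for every $j\ge1$. By (2.4), (3.1) and $\rho_{j-1}\ge1$,
$$\frac{\mu_j}{\rho_j}\le\frac{C\mu_{j-1}}{N_j\rho_{j-1}L_{j-1}\rho_j}\le\frac{C\mu_{j-1}^\theta}{N_j\rho_{j-1}}\le\frac C{N_j}\Big(\frac{\mu_{j-1}}{\rho_{j-1}}\Big)^\theta .$$
Iterating from $\mu_0/\rho_0=1$, we get
$$\log\frac{\mu_{r-1}}{\rho_{r-1}}\le\sum_{i=0}^{r-2}\theta^i\log\frac{2^{i+2}C}{N}\le C-a_{r-1}\log N .$$
Since $H\ge1$, we have $\Phi_{r-1}^s\le\mu_{r-1}^\sigma$. One use of (3.2) now yields
$$\Phi_r^{s+1}\le\frac CN\Big(\frac{\mu_{r-1}}{\rho_{r-1}}\Big)^\sigma\le CN^{-1-\sigma a_{r-1}}\le CN^{-(s+1)\alpha_r}.$$
This proves Theorem 3. ∎

## 4. THE LOWER BOUNDS

In this section the constants depend only on $m$ and $p$. Every density constructed will satisfy $\|f^{(m)}\|_p\le C$, and $M_0$ is the largest of these bounds. We may use random densities, since a supremum of risks is at least their average.

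We realize all experiments on one probability space by writing $t_i=Q_f(U_i)$. Here $U_1<\dots<U_n$ are uniform order statistics and $Q_f(u)=\inf\{x:F(x)\ge u\}$. The algorithm uses the same randomization for every $f$. Random parameters of $f$ are independent of the $U_i$ and of this randomization.

An interval $V=(y,z]$ is *hit* when a requested order statistic lies in it. We have $t_i\in V$ exactly when $U_i$ lies in $(F(y),F(z)]$, which we call the *window* of $V$.

Suppose two densities agree outside $V$. Then $V$ has the same window for both, and their quantile functions agree outside this window. Induction on the stages gives the following principle.

**(L)** The two runs of the algorithm request the same ranks up to and including the first stage at which $V$ is hit, and the same requests hit $V$ at that stage. If $V$ is never hit, the two estimates coincide.

Fix a $C^\infty$ density $\varphi$ with support in $(0,1)$ and $\varphi=1$ on $[1/3,2/3]$. The *bump* of mass $\mu$ on $(y,y+g]$ is the function $(\mu/g)\varphi((x-y)/g)$. Its $m$th derivative has supremum at most $C\mu g^{-m-1}$ and $L_p$ norm at most $C\mu g^{-m-1+1/p}$.

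Fix also a $C^\infty$ function $\psi$ with support in $(0,1)$, $\int\psi=0$ and $\max|\psi|=1$. For $V=(y,y+w]$, put $\psi_V(x)=w^s\psi((x-y)/w)$.

### 4.1 Bounds that hold for any number of stages

Divide $(0,1]$ into $4N$ intervals of length $w=1/(4N)$. Under the uniform density, one of them, $V$, is hit with probability at most $1/4$. By (L), the densities $1$ and $1+\psi_V$ produce the same estimate with probability at least $3/4$. They differ by $w^s$ at some point. Hence
$$R\ge cN^{-2s}. \tag{4.1}$$

For integrated error, let $s=m$. Suppose a possibly random density $f_*$ has $\|f_*^{(m)}\|_\infty\le C$ and is at least $w^m$ on each of some fixed disjoint intervals $V$ of length $w$. Let $f=f_*+\sum_V\varepsilon_V\psi_V$, with independent fair signs $\varepsilon_V$. Then $f$ is a density and $\|f^{(m)}\|_\infty\le C$.

By (L), the event that $V$ is never hit does not depend on $\varepsilon_V$, and on that event neither does $\hat f$. Averaging over $\varepsilon_V$ gives
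$$E\int|\hat f-f|^2\ge w^{2m+1}\|\psi\|_2^2\sum_VP(V\text{ is never hit}). \tag{4.2}$$
With $f_*=1$ and the $4N$ intervals above, we get
$$\bar R\ge cN^{-2m}. \tag{4.3}$$

The bounds $R\ge cn^{-2s/(2s+1)}$ and $\bar R\ge cn^{-2m/(2m+1)}$ are classical and hold even when the whole sample is seen. They follow from the same perturbations of the uniform density, with $w\asymp n^{-1/(2s+1)}$. Indeed, changing one perturbation moves the density by squared Hellinger distance at most $2w^{2s+1}=O(1/n)$, so the lemmas of Le Cam and Assouad apply [8, Chapter 2].

### 4.2 A density with nested valleys

**Lemma 5.** There is a constant $C_0>1$ with the following property. Let $k\ge0$ be an integer with
$$N^{s+1-a_k}\ge C_0 . \tag{4.4}$$
Then there exist a length $w\ge cN^{-a_k/(s+1)}$, a family of $K\ge c/w$ fixed disjoint intervals $V$ of length $w$, and a random $C^\infty$ density $f_*$, such that:

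(a) $\|f_*^{(m)}\|_\infty\le C$, and $f_*=w^s$ on each $V$;

(b) for every algorithm naming at most $N$ ranks,
$$\frac1K\sum_VP(V\text{ is hit in the first }k\text{ stages})\le\frac14 .$$

Statement (b) also holds for $f_*+\sum_V\varepsilon_V\psi_V$, with any fixed signs.

*Proof.* For $k=0$, take $V=(1/3,2/3]$ and let $f_*$ be $3^{-s}$ plus a bump of mass $1-3^{-s}$ on $(0,1/3]$. Now let $k\ge1$.

*The parameters.* Put $\mu_0=1$. For $0\le j<k$, define
$$z_j=2^{j-k}\mu_j^{-1/(m+1)},\qquad K_j=\min\{2^i:\ i=0,1,2,\dots,\ 2^i\ge z_j\},\qquad \mu_{j+1}=\frac{K_j\mu_j}{8N}. \tag{4.5}$$
Then $z_0<1$ and $K_0=1$. With $A=2^{m+4}$, we have for $j<k-1$
$$z_{j+1}=2z_j(8N/K_j)^{1-\theta}\le z_j^\theta(AN)^{1-\theta}.$$
Hence $z_j\le(AN)^{1-\theta^j}\le AN^{1-\theta^k}$ for all $j<k$.

Since $s\le m$, (4.4) implies $N^{(m+1)\theta^k}\ge C_0$. For large $C_0$ it follows that $z_j\le N/2$ and $K_j\le N$. Consequently $\mu_{j+1}\le\mu_j/8$, the $z_j$ increase, and each $K_j$ divides the next.

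In the other direction, $\mu_{j+1}\ge2^{j-k}\mu_j^\theta/(8N)$, so
$$\log\mu_k\ge-\sum_{i=0}^{k-1}\theta^i\log(2^{i+4}N)\ge-a_k\log N-C .$$
This $C$ does not depend on $C_0$. For large $C_0$, (4.4) therefore gives $\mu_k\ge N^{-(s+1)}$. We record that
$$\mu_k\ge cN^{-a_k},\qquad \mu_k^\sigma\le N\mu_k. \tag{4.6}$$

Let $g_j=\kappa\mu_j^{1/(m+1)}$. Since $z_j\le K_j\le2z_j+1$,
$$K_jg_j\le\kappa\big(2^{j-k+1}+8^{-j/(m+1)}\big),\qquad K_{k-1}g_{k-1}\ge\kappa/2 .$$
We can thus fix $\kappa=\kappa(m)\le1$ so that $3\sum_{j<k}K_jg_j\le1$. Finally, put
$$w=(\kappa/3)\,\mu_k^{1/(s+1)}.$$
Then $w\le g_{k-1}/3$, and $w\ge cN^{-a_k/(s+1)}$ by (4.6).

*The intervals.* We build a tree of nonrandom half-open intervals, with $K_j$ nodes at level $j<k$. A node of level $j$ consists, from left to right, of a *wall* of length $g_j$, an *interior*, and another wall of length $g_j$.

For $j<k-1$, the interior consists of $K_{j+1}/K_j$ adjacent nodes of level $j+1$, which are its children. For $j=k-1$, the interior has length $g_{k-1}$. In its middle third we place $\lfloor g_{k-1}/(3w)\rfloor$ disjoint intervals of length $w$. These children form level $k$, and they are the intervals $V$. Their number is
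$$K\ge K_{k-1}g_{k-1}/(6w)\ge c/w.$$
The root has length at most 1, and we place it in $(0,1]$.

*The density.* On the interior of each node of level $k-1$, put a bump of mass $w^sg_{k-1}$. It equals $w^s$ on the middle third, so each $V$ has mass $w^{s+1}\le\mu_k$. By (4.6), the mass of this bump satisfies
$$w^sg_{k-1}\le \mu_k^\sigma/K_{k-1}\le N\mu_k/K_{k-1}=\mu_{k-1}/8 .$$

Working upward, we give every node of level $j<k$ total mass $\mu_j$. For $j<k-1$, its interior then has mass
$$(K_{j+1}/K_j)\,\mu_{j+1}=K_{j+1}\mu_j/(8N)\le\mu_j/8 .$$
For each node $v$ of level $j<k$, draw $\xi_v$ uniformly from $[0,\mu_j/2]$, independently. Put a bump of mass $\xi_v$ on its left wall. On its right wall put the bump that brings the mass of $v$ to $\mu_j$.

Let $f_*$ be the sum of all the bumps. Their supports are disjoint, and each has mass at most $\mu_j$ on an interval of length $g_j$, for some $j$. This proves (a).

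*The hitting probability.* For a node $v$ of level $j$, let $A_v$ be the event that $v$ is not hit in the first $j$ stages. For the root this event is certain. For $j<k$, let $Z_v$ be the number of requests at stage $j+1$ that hit $v$.

Let $v'$ be a child of $v$, and condition on all random variables except $\xi_v$. Changing $\xi_v$ changes the density only in $v$. By (L), the event $A_v$ is determined by the conditioning. On $A_v$, so are the $Z_v$ values $U_i$ that are requested at stage $j+1$ and lie in the window of $v$.

The window of $v'$ lies inside that of $v$. It is a fixed interval of length at most $\mu_{j+1}$, translated by $\xi_v$. It therefore covers a given point with probability at most $2\mu_{j+1}/\mu_j=K_j/(4N)$. Hence
$$P(A_v\setminus A_{v'})\le\frac{K_j}{4N}\,EZ_v .$$

Sum this inequality along the path from the root to $V$, and average over $V$. The level-$j$ ancestor of a uniformly chosen $V$ is uniform among the $K_j$ disjoint nodes of that level. Thus
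$$\frac1K\sum_VP(A_V^c)\le\frac1{4N}\,E\sum_{j<k}\ \sum_{v\text{ of level }j}Z_v\le\frac14 ,$$
because no request is counted twice. Adding $\sum\varepsilon_V\psi_V$ changes the window of no node, so the same proof applies to the perturbed density. ∎

### 4.3 Completion of the proof of Theorem 2

Take $s=m$ and $k=r$. If (4.4) fails, then $N^{(m+1)\theta^r}<C_0$, and (4.3) is already the required bound. If (4.4) holds, Lemma 5 and (4.2) give
$$\bar R\ge cKw^{2m+1}\ge cw^{2m}\ge cN^{-2ma_r/(m+1)}=cN^{-2m(1-\theta^r)} .\qquad∎$$

### 4.4 Completion of the proof of Theorem 1

Take $s=m-1/p$ and $k=r-1$. By (1.1),
$$1-\alpha_r=\frac{\sigma}{s+1}\max\{0,\ s+1-a_k\}.$$
If (4.4) fails, then $N^{1-\alpha_r}\le C$ and (4.1) suffices. So assume (4.4) and apply Lemma 5. Note that $a_k<s+1$, so $w\ge c/N$.

We make one more valley, in a single interval $V=(y,y+w]$. Fix a $C^\infty$ function $\chi$ with support in $(0,1)$, $0\le\chi\le1$, and $\chi=1$ on $[1/6,5/6]$. Subtract $w^s\chi((x-y)/w)$ from $f_*$. This empties the middle two thirds of $V$ and removes a mass $e$ with $\tfrac23w^{s+1}\le e\le w^{s+1}$.

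Divide the emptied part into consecutive intervals $B_1,B_2,B_3,B_4$ of length $w/6$. Let $\xi$ be a new independent variable, uniform on $[0,w^{s+1}/3]$, and set
$$\eta=\frac{w^{s+1}}{12}\min\Big\{1,\frac KN\Big\},\qquad g=\frac{\eta^{1/(s+1)}}6\le\frac w6 .$$
Put a bump of mass $\xi$ on $B_1$ and a bump of mass $e-\xi-\eta>0$ on $B_4$. Put the remaining mass $\eta$ in a bump on an interval of length $g$, concentric with $B_2$ or with $B_3$. Call the two resulting densities $f_{V,2}$ and $f_{V,3}$.

Each function added or subtracted has an $m$th derivative of $L_p$ norm at most $C$. So both densities belong to $\mathcal F$. They agree outside $B=B_2\cup B_3$, and at the midpoint of $B_3$ they differ by $\eta/g=6\eta^\sigma$.

In the run with $f_*$, let $A_V$ be the event that $V$ is not hit in the first $r-1$ stages, and let $Z_V$ count the requests at stage $r$ that hit $V$. Neither depends on $\xi$. On $A_V$, principle (L) shows that the run with $f_{V,2}$ also avoids $V$ before stage $r$, and then hits it with the same $Z_V$ requests.

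Under $f_{V,2}$, the window of $B$ has length $\eta$ and is translated by $\xi$. Therefore
$$P(B\text{ is hit under }f_{V,2})\le P(A_V^c)+\frac{3\eta}{w^{s+1}}\,EZ_V .$$
Since $\sum_VZ_V\le N$, the average of the right side over $V$ is at most
$$\frac14+\frac{3\eta N}{w^{s+1}K}\le\frac12 .$$

Fix a $V$ for which the right side is at most $1/2$. By (L), $f_{V,2}$ and $f_{V,3}$ produce the same estimate with probability at least $1/2$. At the midpoint of $B_3$, one of the two mean square errors is then at least $(6\eta^\sigma)^2/8$. Finally, $K\ge c/w$ and $w\ge c/N$ give
$$\eta\ge cw^s/N\ge cN^{-1-\sigma a_{r-1}} .$$
Hence $R\ge cN^{-2\sigma(1+\sigma a_{r-1})}=cN^{-2s\alpha_r}$. ∎

**Remark.** Both lower bounds remain true over the strictly positive $C^\infty$ members of $\mathcal F$. Replacing a density $f$ above by $(1-\epsilon)f+\epsilon$ changes the law of the sample by at most $n\epsilon$ in total variation. Estimates may be truncated to $[0,\Lambda]$, so we can let $\epsilon\to0$. Thus positivity alone cannot replace the fixed bound $\lambda$ of [10].

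## APPENDIX

We prove here the four lemmas stated in Section 2.

**Proof of Lemma 1.** By Rolle's theorem, each of $g,g',\dots,g^{(j-1)}$ vanishes somewhere in $D$. So $\sup_D|g^{(j-1)}|\le\int_D|g^{(j)}|$, and $\sup_D|g^{(i)}|\le|D|\sup_D|g^{(i+1)}|$ for $i<j-1$. ∎

**Proof of Lemma 2.** Let $T$ be the Taylor polynomial of $f$ of degree $m-1$ at a point of $J$, and let $S=\int_I|f^{(m)}|$. Then $|f-T|\le|J|^{m-1}S$ on $J$, and $|f-T|\le|I|^{m-1}S$ on $I$. Rescale $J$ to unit length and use the equivalence of norms on polynomials of degree less than $m$. This gives
$$\sup_I|T|\le C\Big(\frac{|I|}{|J|}\Big)^{m-1}\frac1{|J|}\int_J|T|\le C\Big(\frac{|I|}{|J|}\Big)^{m-1}\frac{F(J)}{|J|}+C|I|^{m-1}S ,$$
where the second inequality uses $f\ge0$. Add the bound on $|f-T|$ and multiply by $|I|$. The last assertion is the case $I=J=[0,1]$. ∎

**Proof of Lemma 3.** Results of this type go back to Colombini, Jannelli and Spagnolo [2]. The grouping of consecutive intervals used below follows Ghisi and Gobbino [4].

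The case $m=1$ is immediate, so let $m\ge2$. We can approximate $f$ uniformly by positive polynomials whose $m$th derivatives converge to $f^{(m)}$ in $L_1$. Total variation is lower semicontinuous, so it suffices to treat a nonconstant positive polynomial $f$ with $\sup f+\int|f^{(m)}|\le C$.

The zeros of $f'$ divide $[0,1]$ into finitely many intervals $B_i$ on which $f$ is monotone. The variation of $f^{1/m}$ on $B_i$ is at most $(\int_{B_i}|f'|)^{1/m}$. If there are fewer than $m$ intervals, the sum is at most $m(\sup f)^{1/m}$.

Otherwise, enclose each $B_i$ in a union $D_i$ of $m$ consecutive intervals. Then $f'$ has at least $m-1$ zeros in $D_i$, and Lemma 1 gives
$$\Big(\int_{B_i}|f'|\Big)^{1/m}\le\Big(|D_i|^{m-1}\int_{D_i}|f^{(m)}|\Big)^{1/m}\le|D_i|+\int_{D_i}|f^{(m)}| .$$
Almost every point lies in at most $2m$ of the $D_i$, so the sum over $i$ is at most $C$. ∎

**Proof of Lemma 4.** A coverage $F(t_j)-F(t_i)$ with $j-i=k\le n$ has the law of $U_k$, and for $k=n+1$ it equals 1. We have $P(U_k\le u)=P(\mathrm{Bin}(n,u)\ge k)$. Chernoff's bounds then show that each of the two inequalities defining $\mathcal E$ fails with probability at most $e^{-k/8}$. There are at most $(n+1)^2$ pairs $i<j$, so
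$$P(\mathcal E^c)\le2(n+1)^2e^{-k_0/8}\le2/(n+1).$$

Let $n'$ be the number of observations in $D$. Let $\delta$ be the supremum distance between their sample c.d.f. and the conditional c.d.f. on $D$, with $\delta=0$ if $n'=0$. Then
$$n\Delta(D)\le n'\delta+|n'-nF(D)| .$$
The Dvoretzky–Kiefer–Wolfowitz inequality [5] states that $P(\delta>u\mid n')\le2e^{-2n'u^2}$. It gives $E(n'\delta)^2\le En'=nF(D)$. Also $\operatorname{Var}n'\le nF(D)$. Hence $n^2E\Delta(D)^2\le4nF(D)$. ∎
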